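# α-ReLU Residual Networks at Fixed Width: On the Dimension of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, a random residual network with activation $\max(x,0)^\alpha$, $\frac12<\alpha<1$, drives the cosine of any two inputs to a constant $e^*<1$. We ask what it does to a whole data distribution when the width $N\ge3$ is fixed and the depth grows. There is an explicit critical width $N_c(\alpha)\sim2/(1-\alpha)^2$. Below it, any two inputs become parallel almost surely. Above it, the rescaled image of every nonatomic data distribution converges in law to one random measure, which depends only on $N$ and $\alpha$. The Hausdorff dimension of this measure is within 2 of $(N-1)(1-\alpha)^2/\alpha^2$. The mean field fixed point reappears as $N\to\infty$. We work with the actual network, biases included, and make no mean field assumption.

## 1 Introduction

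Mean field theory sorts random networks by the fate of the cosine between two inputs, which tends to 1 in the stable phase and to a smaller number in the chaotic phase [2]. Yang and Schoenholz [1] extended this picture to residual networks. They found that ReLU is stable, while its fractional powers, the α-ReLUs with $\frac12<\alpha<1$, are all chaotic: pairs of inputs end at a common cosine $e^*\in(0,1)$.

This cannot describe a large data set, because at most $N$ vectors in $\mathbb R^N$ can have all pairwise cosines equal to $e^*$. We therefore ask: **what shape does a very deep α-ReLU network of width $N$ give to a data distribution?**

We find that **chaos needs a minimum width**. For $\alpha=0.9$, all inputs collapse when $3\le N\le153$, and they do not when $N\ge156$. Past the threshold, **the network imposes its own dimension on the data**. For $\alpha=0.9$ and $N=1000$, a setting simulated in [1], the limit has dimension between 10 and 14, whether the inputs lie on a curve or fill $\mathbb R^{1000}$.

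The main text explains the results and their mechanism. Formal statements and proofs are in the appendices.

## 2 Background

The mean field cosine dynamics are governed by the normalized kernel $\mathbb J_\alpha$ of Cho and Saul [3]. In [1] it is shown that the fixed points of $\mathbb J_\alpha$ in $[0,1]$ are $e^*$ and 1, and that $\dot{\mathbb J}_\alpha(1)=\alpha^2/(2\alpha-1)$. Squared lengths grow like $l^{1/(1-\alpha)}$.

Later work obtained diffusion limits at fixed width by shrinking the residual branches with depth [4, 5]. Under that scaling the width and depth limits commute [6]. For ReLU-type activations, norm fluctuations are understood in the proportional limit [7] and, without skip connections, at fixed width [8]. Fractal level sets occur for infinitely wide networks with irregular activations [9], and attractor dimensions proportional to width have been computed numerically for recurrent networks [10]. We know of no earlier critical width or dimension theorem for the networks of [1].

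Our guiding ideas come from stochastic flows:

- The sign of a Lyapunov exponent decides between a point mass and a diffuse equilibrium [11, 12]. Our Lyapunov functions follow [12].
- The Kaplan–Yorke formula predicts the dimension. Ledrappier [13] proved it as an upper bound, and we adapt the covering idea behind that bound.
- Ledrappier and Young [14] proved equality for nondegenerate random $C^2$ diffeomorphisms of compact manifolds.

These theorems do not apply here. Our layers are neither Lipschitz nor injective. The limiting flow lives on a noncompact space, and its coefficients are not twice differentiable.

## 3 Preliminaries

Let $\psi_\alpha(t)=\max(t,0)^\alpha$. We study the full residual network of [1],
$$x^{(l)}=x^{(l-1)}+v^{(l)}\psi_\alpha\big(w^{(l)}x^{(l-1)}+b^{(l)}\big)+a^{(l)}\in\mathbb R^N .$$
The entries of $v,w,b,a$ are independent centered Gaussians with positive variances $\sigma_v^2/N,\ \sigma_w^2/N,\ \sigma_b^2,\ \sigma_a^2$, the same in every layer. Throughout, the width is $N\ge3$ and $\frac12<\alpha<1$. Put
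$$\beta=1-\alpha,\qquad \kappa=\frac{\alpha^2}{2\alpha-1},\qquad \theta=1-\frac1\kappa=\frac{(1-\alpha)^2}{\alpha^2}.$$

**Definition 3.1.** For two inputs, $e^{(l)}$ is the cosine between $x^{(l)}$ and $y^{(l)}$. Their **relative distance** is $\rho^{(l)}=|x^{(l)}-y^{(l)}|/|x^{(l)}|$.

**Definition 3.2.** Let $\mathsf c_\alpha=\mathbb E\psi_\alpha(Z)^2$ for standard Gaussian $Z$, and let $r_l=(\mathsf c_\alpha\sigma_v^2\sigma_w^{2\alpha}N^{-\alpha}l)^{1/(2\beta)}$. Draw the input from a probability measure $\nu$. The **output cloud** $\mathcal M^{(l)}$ is the law of $x^{(l)}/r_l$ given all weights and biases. It is a random probability measure.

**Definition 3.3.** For $c\in[-1,1]$ let
$$S(c)=\alpha^2c^2+\kappa(1-c^2),\qquad P(c)=1+\kappa-Mc^2,\qquad M=1+\kappa-\beta^2 .$$
For real $N>1$, define a probability measure $m_N$ on $[-1,1]$ and the **separation exponent** $\Lambda_N$ by
$$m_N(dc)\propto(1-c^2)^{(N-3)/2}P(c)^{-1-(N-2)\alpha/M}\,dc,\qquad \Lambda_N=\int S\,dm_N-1 .$$

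## 4 Overview

This section gives intuition only.

Layer $l$ changes $x$ by a relative amount of order $l^{-1/2}$. In the time variable $\log l$, the rescaled network therefore becomes a stationary stochastic flow.

Compare the logarithmic growth of a small perturbation with that of $x$ itself. A sideways perturbation grows $\kappa>1$ times as fast, while a radial one grows only $\alpha^2<1$ times as fast. At finite width the cosine between the perturbation and $x$ fluctuates, with equilibrium law $m_N$, so the net effect is $\Lambda_N$. For $\alpha$ near 1 and $N\beta$ large, $\Lambda_N\approx\beta^2-2/N$. This locates the critical width.

Volumes explain the dimension. While $\log|x|^2$ gains $N-2$, the logarithm of the squared volume of a small $k$-dimensional element gains about $k(N-k-1)\kappa$. After rescaling, such elements expand when $k$ is below about $\theta N$ and shrink when it is above.

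Shrinking volumes give the upper bound. For the lower bound we follow the distance from one output to the *line* through another. Its negative powers satisfy a simple drift inequality, which loses only an additive constant in the dimension.

## 5 Theoretical Results

| | $N<N_c$ | $N>N_c$ | Mean field [1] |
|---|---|---|---|
| $e^{(l)}$ | tends to 1 a.s. | converges in law, no atom at 1 | tends to $e^*$ |
| $\rho^{(l)}$ | $l^{\Lambda_N/(2\beta)+o(1)}$ | order 1 in probability | order 1 |
| Limit cloud | one random point | dimension $(N-1)\theta\pm2$ | not described |

### 5.1 Narrow networks

The exponent $\Lambda_N$ increases with $N$ and has a single zero $N_c$ (Theorem A.1). Below $N_c$, collapse is global and polynomial in depth (Theorem A.2). **No choice of initialization variances prevents it**, since $N_c$ depends on $\alpha$ alone. At a large width $N$, the edge of chaos thus lies at $\alpha\approx1-\sqrt{2/N}$.

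### 5.2 Wide networks

Above $N_c$, the law of the limit cloud depends neither on the data nor on the variances (Theorem A.3). **The fraction of dimensions it occupies is $\theta=1-1/\dot{\mathbb J}_\alpha(1)$, up to $O(1/N)$** (Theorem A.4). This fraction tends to 0 at ReLU. It tends to 1 at $\alpha=\frac12$, where the mean field gradient of [1] diverges.

For large $N$, two samples from the cloud have cosine close to $e^*$ (Theorem A.5). Mean field theory is then right about a typical pair, although the cloud is always singular.

## 6 Conclusion

At fixed width, a deep α-ReLU residual network either collapses its inputs or spreads them over a set of dimension about $N(1-\alpha)^2/\alpha^2$. An explicit critical width separates the two cases.

**Open Problems.** We do not treat $N\le2$, $\alpha\le\frac12$, or the borderline case $N=N_c$. Our dimension theorem concerns the infinite-depth limit, and we prove no rate of convergence to that limit. It would be useful to know which scales of the cloud are already formed at a given depth.

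# Appendix A. A Listing of Main Theorems

**Theorem A.1.** $\Lambda_N$ is strictly increasing in $N>1$ and has a unique zero $N_c(\alpha)$. We have
$$N_c\le N_*:=2+\frac{2\alpha^2(\alpha^2+2\alpha-1)}{(1-\alpha)^2(3\alpha-1)},$$
and $N_c>N_*-2$ for $\alpha$ close enough to 1. Also $153<N_c(0.9)<156$.

**Theorem A.2.** Let $N<N_c$. For any two distinct inputs, almost surely,
$$\frac{\log\rho^{(l)}}{\log l}\to\frac{\Lambda_N}{2\beta}<0,$$
so $e^{(l)}\to1$. For every $\nu$, the cloud $\mathcal M^{(l)}$ converges in law to $\delta_X$, where $X$ has law
$$\pi_1(dx)\propto|x|^{-2\alpha}\exp\big(-|x|^{2\beta}/(2\beta^2)\big)\,dx .$$

**Theorem A.3.** Let $N>N_c$. There is a nonatomic random probability measure $\mathcal M$, with law depending only on $(N,\alpha)$, such that:

- for any $k$ distinct inputs, the $k$ outputs divided by $r_l$ converge jointly in law to $\pi_k=\mathbb E\mathcal M^{\otimes k}$;
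- for every nonatomic $\nu$, $\mathcal M^{(l)}$ converges in law to $\mathcal M$ in the weak topology.

**Theorem A.4.** Let $N>N_c$. There is a deterministic $D$ such that, almost surely, $\mathcal M$ is carried by a set of Hausdorff dimension $D$ and gives no mass to sets of smaller dimension. It satisfies
$$(N-1)\theta-2\ \le\ D\ \le\ \lfloor(N-2)\theta\rfloor+2 .$$

**Theorem A.5.** Fix $\alpha$. Under $\pi_2$, the cosine of the two points tends to $e^*$ in probability as $N\to\infty$.

# Appendix B. Proofs

We use the following standard results.

- **(F1)** An equation driven by cylindrical Brownian motion, with bounded coefficients whose first derivatives are bounded and Hölder, generates a flow of $C^1$ diffeomorphisms. Its derivative solves the linearized equation [15, §4.6].
- **(F2)** Suppose Markov chains with time step $1/l$ have centered increments with covariance $(a(z)+o(1))/l$ and third absolute moments $o(1/l)$, locally uniformly. If $a$ is continuous, its martingale problem is well posed, and the starting points converge, then the chains converge in law to the diffusion with covariance $a$ [16, §11.2].
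- **(F3)** A diffusion with smooth coefficients and positive definite covariance, killed on leaving a connected open set, has a continuous, strictly positive transition density.
- **(F4)** For a stationary ergodic matrix cocycle $J_T$, $T\in\mathbb N$, with $\mathbb E\log^+\|J_1\|<\infty$, the singular values satisfy $T^{-1}\log s_i(J_T)\to\lambda_i$ a.s., for constants $\lambda_i\in[-\infty,\infty)$ [17, Ch. 3].
- **(F5)** If $\liminf_{r\to0}\log\mu(B(x,r))/\log r=D$ for $\mu$-a.e. $x$, then $\mu$ is carried by a set of Hausdorff dimension $D$ and vanishes on sets of smaller dimension [18, Ch. 10].

Constants $C$ may change from line to line.

## B.1 Preliminary Lemmas

Let $g$ be standard Gaussian in $\mathbb R^{N+1}\supset\mathbb R^N$. Let $\Psi(x)$ be the function $g\mapsto\mathsf c_\alpha^{-1/2}\psi_\alpha(g\cdot x)$. In $L^2$,
$$\langle\Psi(x),\Psi(y)\rangle=|x|^\alpha|y|^\alpha\,\mathbb J_\alpha(\cos(x,y)).$$
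Divide all states by $r_1$. Then $r_l=l^{1/(2\beta)}$, and a layer becomes
$$x'=x+N^{-1/2}\sum_{j=1}^N\Psi(\tilde x)(g_j)\,\zeta_j+\sigma\zeta_0,\qquad\tilde x=(x,b_0).$$
Here $b_0,\sigma>0$ are constants, and $g_j,\zeta_j$ are independent standard Gaussian vectors. Distinct inputs almost surely have distinct, nonzero images. We write $x_l$ for $x^{(l)}$.

**Lemma B.1.** Fix $2<p<\min(3,1/\beta)$. Away from 0, the map $\Psi$ into $L^p$ has a locally Hölder derivative, and
$$\|\Psi(x)-\Psi(y)\|_p\le C|x|^{-\beta}|x-y|. \tag{1}$$
For unit vectors $x,u$ with $c=x\cdot u$, we have $\langle\Psi(x),D\Psi(x)u\rangle=\alpha c$ and $\|D\Psi(x)u\|_2^2=S(c)$.

*Proof.* Choose $\delta>0$ with $p(\beta+\delta)<1$. Then
$$|\dot\psi_\alpha(s)-\dot\psi_\alpha(t)|\le C|s-t|^\delta\big(|s|^{-\beta-\delta}+|t|^{-\beta-\delta}\big).$$
This is the mean value theorem if $|s-t|\le\frac12\max(|s|,|t|)$, and the triangle inequality otherwise. So $x\mapsto\mathsf c_\alpha^{-1/2}\dot\psi_\alpha(g\cdot x)g$ is locally Hölder in $L^p$. It is the derivative of $\Psi$, because $\psi_\alpha$ is absolutely continuous.

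For (1), scale to $|x|=1$. If $|x-y|\le\frac12$, use the derivative. Otherwise the left side is at most $C(1+|y|^\alpha)\le C|x-y|$.

Homogeneity gives $D\Psi(x)x=\alpha\Psi(x)$. For $u\perp x$, the variables $g\cdot u$ and $g\cdot x$ are independent. Hence $D\Psi(x)u$ is orthogonal to $\Psi(x)$, with squared norm $\alpha^2\mathsf c_{\alpha-1}/\mathsf c_\alpha=\kappa$. ∎

For two states write $u=y-x$, $\rho=|u|/|x|$ and $c=\cos(x,u)$. Hats denote unit vectors. Define
$$\mathcal L=\tfrac12|x|^2\Delta_x+\alpha(x\cdot u)\,\nabla_x\!\cdot\!\nabla_u+\tfrac12S(c)|u|^2\Delta_u .$$

**Lemma B.2.** Let $f=|x|^a|u|^bG(c)$, with $a,b\in[-1,1]$ and $G\in C^\infty[-1,1]$. For $|x|\ge1$ and $u\ne0$,
$$\mathbb Ef(x',u')-f(x,u)=|x|^{-2\beta}\big(\mathcal Lf+\varepsilon(x,u)|x|^a|u|^b\big),$$
where $\varepsilon$ is bounded and tends to 0 as $|x|\to\infty$ and $\rho\to0$.

*Proof.* Given the $g_j$, the pair $(\xi,\eta)=\big((x'-x)/|x|,\ (u'-u)/|u|\big)$ is centered Gaussian with covariance $\Sigma\otimes I_N$, for a $2\times2$ matrix $\Sigma$. Let $V=\operatorname{tr}\Sigma$. By homogeneity it suffices to expand $f(\hat x+\xi,\hat u+\eta)$.

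Its conditional mean differs from that of its second-order Taylor polynomial by at most $C\min(V,V^{3/2})$. To see this, note that $\mathbb E|\hat x+t\zeta_0|^{-5/2}$ is bounded in $t$, since $N\ge3$.

- For $V\ge1$, Cauchy–Schwarz bounds both means by $CV$.
- For $V\le1$, apply Taylor's theorem on $\{|\xi|,|\eta|\le\frac12\}$. The complement has probability at most $Ce^{-1/(CV)}$, and $f(\hat x+\xi,\hat u+\eta)$ has a bounded moment of order $5/4$.

By (1), the expected error is at most $C\,\mathbb EV^{p/2}\le C|x|^{-p\beta}=o(|x|^{-2\beta})$.

Finally, $\mathbb E\Sigma$ is the Gram matrix of $\Psi(\tilde x)/|x|$ and $(\Psi(\tilde x+u)-\Psi(\tilde x))/|u|$, with $\sigma^2/|x|^2$ added to the first entry. By Lemma B.1, $|x|^{2\beta}\mathbb E\Sigma$ is bounded, and in the stated limit it equals $\begin{pmatrix}1&\alpha c\\ \alpha c&S\end{pmatrix}+o(1)$. ∎

In particular, for $a\in[-1,1]$ and $|x|\to\infty$,
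$$\mathbb E|x'|^a-|x|^a=\big(\tfrac12a(a+N-2)+o(1)\big)|x|^{a-2\beta}. \tag{2}$$

## B.2 The Critical Width

At unit vectors we have $\nabla_xc=u-cx$, $\Delta_xc=-(N-1)c$, their counterparts in $u$, and $\nabla_x\cdot\nabla_uc=N-2+c^2$. Since $P=1+S-2\alpha c^2$,
$$\mathcal Lh(c)=\tfrac12P\big[(1-c^2)h''-(N-1)ch'\big]+\alpha(N-2)c(1-c^2)h'=\frac{\big((1-c^2)Pm_Nh'\big)'}{2m_N}, \tag{3}$$
where $m_N$ also denotes the density.

*Proof of Theorem A.1.* Let $z=c^2$ and $\bar z=\int z\,dm_N$. Then
$$\Lambda_N=2\beta\kappa\Big(\frac{\beta}{2\alpha^2}-\bar z\Big).$$
We will use $P=(1+\kappa)(1-z)+\beta^2z$.

Up to a constant, the $N$-derivative of $\log m_N$ is $\frac12\log(1-z)-\frac\alpha M\log P$. This strictly decreases in $z$, because $P>2\alpha(1-z)$. So $\bar z$ strictly decreases in $N$. As $N\downarrow1$, $\bar z\to1$ and $\Lambda_N\to\alpha^2-1<0$.

Put $n=(N-2)(1+\kappa-2\alpha)/(1+\kappa)$, and suppose $n>1$. Then
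$$\frac d{dz}\log\frac{m_N}{(1-z)^{(n-3)/2}}=-\frac{N-n}{2(1-z)}+\frac{M+(N-2)\alpha}{P}\le0 .$$
So $z$ is stochastically dominated by $\mathrm{Beta}(\frac12,\frac{n-1}2)$. This gives $\bar z\le1/n$ and, for $n>3$,
$$\int\frac{z^2}{1-z}\,dm_N\le\frac3{n(n-3)} .$$
At $N=N_*$ we have $n=2\alpha^2/\beta>1$, so $\Lambda_{N_*}\ge0$. By continuity there is a unique zero $N_c\le N_*$.

For the lower bound, integrate (3) against $m_N$ with $h=\log(1-c^2)$. The boundary terms vanish for $N>3$, leaving
$$1+\kappa=(N-2)(1+\kappa-2\alpha)\bar z+\beta^2\int\frac{z((N-2)z-1)}{1-z}\,dm_N .$$
Since $1+\kappa-2\alpha\ge2\beta$, for $n>3$ we get
$$\bar z\ge\frac1n\Big(1-\frac{3\beta}{2(n-3)}\Big).$$
At $N=N_*-2$, the right side is $\frac\beta{2\alpha^2}\big(1+\frac14\beta^2+o(\beta^2)\big)$ as $\beta\to0$, so $\Lambda_N<0$ for small $\beta$. For $\alpha=0.9$ and $N=153$, it exceeds $0.0619$, while $\beta/(2\alpha^2)<0.0618$ and $N_*<156$. ∎

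**Lemma B.3.** There is $h\in C^\infty[-1,1]$ with the following property. Suppose $s\Lambda_N+t<0$. After $(s,t)$ is multiplied by a small positive constant, the function
$$f_{s,t}=\rho^s|x|^te^{sh(c)}$$
satisfies $\mathbb Ef_{s,t}(x',u')\le f_{s,t}(x,u)$ on some region $\{|x|\ge R,\ \rho\le\eta\}$.

*Proof.* We have $\mathcal L\log|x|=\frac{N-2}2$ and $\mathcal L\log\rho=\frac{N-2}2(S-1)$. Define $h$ by
$$h'(c)=\frac{N-2}{(1-c^2)Pm_N}\int_{-1}^c(1+\Lambda_N-S)\,dm_N .$$
The integral vanishes at both endpoints. Near each, it is $(1-c^2)^{(N-1)/2}$ times a smooth function, so $h$ is smooth. By (3), $\mathcal L(\log\rho+h)=\frac{N-2}2\Lambda_N$. Hence, uniformly in $(x,u)$,
$$\mathcal Lf_{s,t}/f_{s,t}=\tfrac{N-2}2(s\Lambda_N+t)+O(s^2+t^2).$$
Apply Lemma B.2. ∎

## B.3 Length Dynamics

The next lemma is a drift argument in the style of Lamperti.

**Lemma B.4.** Almost surely, $\log|x_l|/\log l\to1/(2\beta)$. For each $\varepsilon>0$ there is a compact $K\subset\mathbb R^N\setminus\{0\}$ such that $\liminf_l\mathbb P(x_l/r_l\in K)\ge1-\varepsilon$ for every input.

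*Proof.* We have $\mathbb E|x'|^2=|x|^2+N(|\tilde x|^{2\alpha}+\sigma^2)$. By Jensen's inequality, $A_l=1+\mathbb E|x_l|^2$ satisfies $A_{l+1}\le A_l+CA_l^\alpha$. Thus
$$\mathbb E|x_l|^2\le(A_0^\beta+Cl)^{1/\beta}. \tag{4}$$

Next, $\mathbb E|x'|^{2\beta}-|x|^{2\beta}\ge1/C$ everywhere. For large $x$ this is (2). On compact sets it holds because $|x|^{2\beta}$ is strictly subharmonic and the step is conditionally an isotropic Gaussian of variance at least $\sigma^2$.

Let $R\ge\max(1,|x_0|)$, let $\tau$ be the first time that $|x_l|\ge R$, and put $t=\mathbb E(\tau\wedge j)$. Optional stopping gives
$$t/C\le\big(\mathbb E|x_{\tau\wedge j}|^2\big)^\beta\le(R^2+CR^{2\alpha}t)^\beta .$$
Letting $j\to\infty$, we get $\mathbb E\tau\le CR^{2\beta}$.

By (2), $|x_l|^{-1/2}$ is a supermartingale outside some ball of radius $R_0$. Take $R=\varepsilon r_l$ with $\varepsilon<1$. Whenever $\varepsilon^2r_l\ge\max(1,R_0,|x_0|)$, we obtain
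$$\mathbb P\Big(\inf_{j\ge l}|x_j|\le\varepsilon^2r_l\Big)\le C\varepsilon^{2\beta}+\varepsilon^{1/2}. \tag{5}$$
Estimates (4) and (5) give the second claim. For the first, apply Borel–Cantelli along powers of 2, using (5) with $\varepsilon=l^{-\delta}$ for small $\delta$, and (4) with Doob's inequality. ∎

## B.4 The Limiting Flow

Let $B$ consist of $N$ independent cylindrical Brownian motions on $L^2$, one per coordinate. Consider
$$dX=-\frac X{2\beta}\,dt+\langle\Psi(X),dB\rangle . \tag{6}$$
By Lemma B.1, the coefficients are locally Lipschitz away from 0.

We will use one Itô computation repeatedly. Let $U$ be an $N\times j$ matrix with $dU=-U\,dt/(2\beta)+dW$, where the rows of $W$ are orthogonal local martingales, each with covariance rate $\Sigma$. While $G=U^\top U$ is invertible,
$$d\log\det G=\Big[(N-j-1)\operatorname{tr}(G^{-1}\Sigma)-\frac j\beta\Big]dt+2\operatorname{tr}(G^{-1}U^\top dW). \tag{7}$$
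The last term has variance rate $4\operatorname{tr}(G^{-1}\Sigma)$. To check (7), change bases so that $U=\binom I0$. The noise then contributes $N\operatorname{tr}\Sigma$ to the drift of $\operatorname{tr}G$, and $\frac12\operatorname{tr}(dG\,dG)=(j+1)\operatorname{tr}\Sigma\,dt$.

Let $E_k$ be the set of $k$-tuples of distinct nonzero vectors. Let $E_k^\circ$ be the subset in which no two vectors are proportional. Write $\mathsf P_t$ for the transition kernel of $k$ solutions of (6) driven by the same $B$.

**Lemma B.5.**

1. The $k$-point motion stays in $E_k$, and $\mathsf P_t(z,\cdot)$ is weakly continuous in $z$.
2. Let $z_l\to z\in E_k$ and $\log(l'/l)\to t>0$. Start the network from $r_lz_l$ at layer $l$. Its state at layer $l'$, divided by $r_{l'}$, converges in law to $\mathsf P_t(z,\cdot)$.
3. The motion spends zero time outside $E_k^\circ$.
4. Let $K\subset E_k$ be compact. Then $\inf_K\mathsf P_1(\cdot,O)>0$ for every nonempty open $O\subset E_k$. Moreover, the measures $\mathsf P_1(z,\cdot)$, $z\in K$, dominate a common measure of mass $p_K>0$.

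*Proof.* (1) There is no explosion, since $\|\Psi(x)\|_2\le1+|x|$. Apply (7) with $j=1$, taking for $U$ either one point or the difference of two. It shows that $\exp(-t/(2\beta))/|U|$ is a nonnegative local supermartingale, so $U$ never vanishes. Continuity follows from the local Lipschitz property.

(2) Increments divided by $r_l$ are centered. Locally uniformly, they have covariances $l^{-1}(\langle\Psi(x),\Psi(y)\rangle+o(1))I_N$ and third moments $O(l^{-3/2})$. Apply (F2), localizing by part 1. The limit solves $d\bar X=\langle\Psi(\bar X),dB\rangle$ from time 1 onward. By homogeneity, $\exp(-t/(2\beta))\bar X_{\exp t}$ solves (6).

(3) The quadratic variation of a continuous semimartingale does not charge its zero set. Apply this to the entries of $x\wedge y$. At $y=Ax$, their total variance rate is $(N-1)|x|^2\|\Psi(Ax)-A\Psi(x)\|_2^2$. This is positive for $A\notin\{0,1\}$.

(4) The set $E_k^\circ$ is open, dense and connected, since its complement has codimension at least $N-1\ge2$. The covariance is smooth there, because the Hermite expansion of $\mathbb J_\alpha$ is a convergent power series on $(-1,1)$. It is also positive definite: the functions $\Psi(x^i)$ are singular on different hyperplanes, hence linearly independent.

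Part 3 and (F3) give $\mathsf P_t(z,O)>0$ for all $t>0$ and $z\in E_k$. Lower semicontinuity makes this uniform on $K$. For the last claim, first reach a small ball with closure in $E_k^\circ$ at time $\frac12$, then use (F3) on that ball. ∎

**Lemma B.6.** Suppose that, for every choice of $k$ distinct inputs, the laws of the rescaled outputs are tight in $E_k$. Then they converge to a law $\pi_k$ independent of the inputs. This law is invariant for every $\mathsf P_t$ and is the only invariant law of $\mathsf P_1$.

*Proof.* Let $(\nu_j)_{j\le0}$ and $(\nu_j')_{j\le0}$ be tight families, each satisfying $\nu_{j+1}=\nu_j\mathsf P_1$. Choose a compact $K$ of mass at least $1-\varepsilon$ under all these laws. Let $a_j$ be the mass of $(\nu_j-\nu_j')_+$.

The positive and negative parts of $\nu_j-\nu_j'$ each give $K$ mass at least $a_j-\varepsilon$. By Lemma B.5(4),
$$a_{j+1}-\varepsilon\le(1-p_K)(a_j-\varepsilon).$$
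Iterating from the remote past gives $a_0\le\varepsilon$. Hence $\nu_0=\nu_0'$.

Every subsequential limit of the network laws is the last term of such a family, by Lemma B.5(2) and diagonal extraction along the layers $\lfloor l\exp j\rfloor$. Every invariant law of $\mathsf P_1$ is also such a last term. This proves convergence and uniqueness. Invariance follows from Lemma B.5(2). ∎

By Lemma B.4, this applies with $k=1$ at every width. The density in Theorem A.2 is reversible for the generator $\frac12|x|^{2\alpha}\Delta-\frac1{2\beta}x\cdot\nabla$, so it is $\pi_1$. Under it, $|X|^{2\beta}/(2\beta^2)$ is Gamma distributed with shape $(N-2\alpha)/(2\beta)$. Therefore
$$\mathbb E|X|^{-2\beta}=\frac1{\beta(N-2)},\qquad\mathbb E|X|^{-s-2\beta}<\infty\quad\text{for }s<N-2. \tag{8}$$

## B.5 The Two Phases

*Proof of Theorem A.2.* Since $\Lambda_N<0$, Lemma B.3 gives $s,t>0$ and a region $\mathcal R=\{|x|\ge R,\ \rho\le\eta\}$ on which $f_{s,0}$, $f_{s,t}$ and $|x|^{-1/2}$ are supermartingales.

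Started in $\mathcal R'=\{|x|\ge R',\ \rho\le\eta'\}$, the pair ever leaves $\mathcal R$ with probability at most $C(\eta'/\eta)^s+(R/R')^{1/2}$. Fix $R',\eta'$ that make this at most $\frac12$. If the pair never leaves, then $f_{s,t}$ is a.s. bounded and $|x_l|\to\infty$, so $\rho_l\to0$.

Now start from any two distinct inputs. By Lemma B.4, for large $l$ both rescaled points lie in a fixed compact annulus with probability at least $\frac12$. Among such pairs:

- those with $\rho\le\eta'$ are already in $\mathcal R'$ before rescaling;
- those with $\rho\ge\eta'$ form a compact subset of $E_2$, and by Lemma B.5(2) and (4) they reach $\mathcal R'$ with probability at least some fixed $p_0\in(0,1]$.

Thus $\mathbb P(\rho_l\to0)\ge p_0/4$ from every starting pair. The Markov property and Lévy's zero–one law make this probability 1.

The pair therefore eventually stays in every region of Lemma B.3. Starting the stopped supermartingales at each integer time shows that $\rho_l^s|x_l|^t$ is a.s. bounded whenever $s\Lambda_N+t<0$. Taking $s=\pm1$ gives $\log\rho_l/\log|x_l|\to\Lambda_N$, and Lemma B.4 gives the rate.

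Finally, one rescaled output converges in law to $\pi_1$, and its distance to any other tends to 0 in probability. Integrating over $\nu$ proves the claim about the cloud. ∎

*Proof of Theorem A.3.* Since $\Lambda_N>0$, Lemma B.3 applies to $f=f_{-s,t}$ for some small $s,t>0$. On $\{\rho>\eta\}$ we have $f\le C|x|^t$. Enlarging $R$ if necessary, Lemma B.2 and (2) give, for all $|x|\ge R$ and $u\ne0$,
$$\mathbb Ef(x',u')-f(x,u)\le C|x|^{t-2\beta}\le C\big(\mathbb E|x'|^t-|x|^t\big).$$
Let $\tau$ be the first time $l\ge j$ with $|x_l|<R$, and write $f_l=f(x_l,u_l)$. Summing up to $l\wedge\tau$ and using (4),
$$\mathbb E\big[f_l;\ \tau=\infty,\ f_j\le n\big]\le n+CR^t+C\,\mathbb E|x_l|^t=O(r_l^t).$$
For large $j$, and then large $n$, the event here has probability as close to 1 as we wish. So $\rho_l^{-s}(|x_l|/r_l)^t$ is bounded in probability. With Lemma B.4, this gives tightness in $E_2$, and hence in every $E_k$.

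Lemma B.6 now yields the laws $\pi_k$. They depend only on (6), and they are exchangeable and consistent because they do not depend on the inputs. De Finetti's theorem gives $\mathcal M$ with $\pi_k=\mathbb E\mathcal M^{\otimes k}$. It has no atoms, since $\pi_2$ does not charge the diagonal.

Independent samples from a nonatomic $\nu$ are distinct. By dominated convergence, $\mathbb E(\mathcal M^{(l)})^{\otimes k}\to\pi_k$ for every $k$. This is equivalent to convergence in law of $\mathcal M^{(l)}$. ∎

## B.6 Dimension

We now prove Theorem A.4. Run (6) from an exchangeable sequence $(X^i_0)_{i\ge0}$ with marginals $\pi_k$, independent of $B$. The process is stationary, and we extend it to all $t\in\mathbb R$. Each finite subsystem is ergodic by Lemma B.6, so the whole system is ergodic. Write $X=X^0$ and $Y=X^1$, and let $\mathcal M_t$ be the limit of the empirical measures at time $t$.

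Apply (F1) to coefficients cut off near 0 and infinity. This gives a solution map $\varphi_t$ that is $C^1$ on a random open set, which contains any given nonzero point almost surely. We have $\mathcal M_t=(\varphi_t)_*\mathcal M_0$. Set
$$d_t=\liminf_{r\to0}\frac{\log\mathcal M_t(B(X_t,r))}{\log r}.$$
Since $\varphi_t$ is Lipschitz near $X_0$, we have $d_t\le d_0$ for $t\ge0$. Stationarity forces equality, and ergodicity makes $d_0$ a constant $D$. By (F5), it remains to bound $D$.

### Lower bound

Write $y=Ax+y^\perp$ with $y^\perp\perp x$, and let $e=\cos(x,y)$. Projecting $\Psi(y)$ off $\Psi(x)$ gives
$$Q:=\frac{\|\Psi(y)-A\Psi(x)\|_2^2}{|y^\perp|^2}\ \ge\ |y|^{-2\beta}\,\frac{1-\mathbb J_\alpha(e)^2}{1-e^2}. \tag{9}$$

*Claim.* For every $\kappa'<\kappa$, we have $Q\ge\kappa'|x|^{-2\beta}$ once $|y^\perp|/|x|$ is small enough.

To prove it, scale to $|x|=1$ and take a sequence with $y^\perp\to0$ and $A\to A_\infty\in[-\infty,\infty]$.

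- If $A_\infty=1$, the right side of (9) tends to $\dot{\mathbb J}_\alpha(1)=\kappa$.
- If $A_\infty=0$, then $\sqrt Q\ge(|y|^\alpha-|y|)/|y|\to\infty$.
- Otherwise the numerator of $Q$ stays bounded below, so $Q\to\infty$.

This proves the claim.

For $U=(X,Y)$ we have $\det G=|X|^2|Y^\perp|^2$ and $\operatorname{tr}(G^{-1}\Sigma)=|X|^{-2\beta}+Q$. Subtracting (7) for $U=X$ from (7) for $U=(X,Y)$ gives
$$d\log|Y^\perp|=\tfrac12\big[(N-3)Q-|X|^{-2\beta}-1/\beta\big]dt+d\mathfrak m,\qquad d\langle\mathfrak m\rangle=Q\,dt . \tag{10}$$
So $F=|Y^\perp|^{-s}$ has drift
$$\tfrac s2\big[1/\beta+|X|^{-2\beta}-(N-3-s)Q\big]F .$$
At any fixed time, $Y^\perp\ne0$ a.s., by stationarity and Lemma B.5(3). For $N\ge4$, taking $0<s<N-3$ in this drift shows that $Y^\perp$ never vanishes.

Now let $0<s<(N-1)\theta-2$; if there is no such $s$, there is nothing to prove. The upper restriction on $s$ says exactly that $(N-3-s)\kappa>N-1$. Choose $\kappa'<\kappa$ that preserves this inequality, and set
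$$q(x)=\tfrac s2\Big[1/\beta-\big((N-3-s)\kappa'-1\big)|x|^{-2\beta}\Big].$$
By (8), $\mathbb Eq(X)=-2\eta$ for some $\eta>0$. Where the claim does not apply, $F\le C|X|^{-s}$. Hence the drift of $F$ is everywhere at most
$$q(X)F+C|X|^{-s-2\beta}.$$

We discount atypical histories of $X$ with the weight
$$\mathsf w_t=\exp\Big(-\sup_{t'\le t}\int_{t'}^t\big(q(X_r)+\eta\big)\,dr\Big).$$
By the ergodic theorem, $0<\mathsf w_t\le1$. The weight is adapted and locally Lipschitz, with $\dot{\mathsf w}\le-(q+\eta)\mathsf w$. So $\mathsf wF$ has drift at most $-\eta\,\mathsf wF+C|X|^{-s-2\beta}$. Localization and Fatou's lemma give
$$\mathbb E\big[\mathsf w_0F_0;\ F_{-T}\le T\big]\le T\exp(-\eta T)+\frac C\eta\,\mathbb E|X|^{-s-2\beta}.$$
Let $T\to\infty$, using stationarity and (8). Since $|X-Y|\ge|Y^\perp|$, we obtain
$$\mathbb E\big[\mathsf w_0|X_0-Y_0|^{-s}\big]<\infty .$$

The weight depends only on the path of $X$. We may therefore average over $Y=X^1,X^2,\dots$ and apply Fatou's lemma again, to get
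$$\int|X_0-y|^{-s}\,\mathcal M_0(dy)<\infty\quad\text{a.s.}$$
Thus $\mathcal M_0(B(X_0,r))=O(r^s)$ a.s., and $D\ge s$.

### Upper bound

Let $k=\lfloor(N-2)\theta\rfloor+2$. Then $k\le N-1$ and $(N-k-1)\kappa<N-2$.

Let $J_t=D\varphi_t(X_0)$, and take for $U$ any $j$ of its columns. Lemma B.1 gives $0\le\operatorname{tr}(G^{-1}\Sigma)\le j\kappa|X|^{-2\beta}$. We use (7) and (8) for three values of $j$.

- With $j=1$, we get $\mathbb E\log^+\|J_1\|<\infty$. So (F4) supplies exponents $\lambda_1\ge\dots\ge\lambda_N$.
- With $j=N$, we see that their sum is finite, so each is finite.
- With $j=k$, the martingale term is $o(t)$. Taking the maximum over choices of columns gives
$$2\sum_{i\le k}\lambda_i\le\frac k\beta\Big(\frac{(N-k-1)\kappa}{N-2}-1\Big)<0 .$$

In particular $\lambda_k<0$.

Let $[x]_r$ be the cube containing $x$ in the grid with vertices $r\mathbb Z^N$. Let $H$ denote Shannon entropy, and put $\mathsf h(r)=H([X_0]_r\mid\mathcal M_0)$. For any $\mathbb Z^N$-valued $\xi$, Gibbs' inequality against weights proportional to $(2+|\xi|)^{-N-1}$ gives
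$$H(\xi)\le C\,\mathbb E\log(2+|\xi|). \tag{11}$$
In particular $\mathsf h(r)<\infty$.

Fix an integer $T$ and put $\omega=\exp(\lambda_kT)$. Let $\mathcal G$ be generated by $\mathcal M_0$ and the noise on $[0,T]$. Given $\mathcal G$, the points $X_0$ and $X_T$ have laws $\mathcal M_0$ and $\mathcal M_T$. Stationarity and the chain rule give
$$\mathsf h(\omega r)-\mathsf h(r)\le H\big([X_T]_{\omega r}\ \big|\ [X_0]_r,\ \mathcal G\big). \tag{12}$$

Let $\mathcal N$ count the $\omega r$-cubes that meet $\varphi_T([X_0]_r)$. It is determined by the conditioning in (12). Differentiability at $X_0$ gives
$$\limsup_{r\to0}\mathcal N\le C\prod_i\big(1+s_i(J_T)/\omega\big),$$
with $C$ depending only on $N$. As $T\to\infty$, the product has exponential growth rate $\sum_{i\le k}(\lambda_i-\lambda_k)<k|\lambda_k|$. Therefore the event $\mathcal E=\{\mathcal N>\omega^{-k}\}$ satisfies
$$\lim_{T\to\infty}\limsup_{r\to0}\mathbb P(\mathcal E)=0 .$$

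Off $\mathcal E$, the conditional entropy in (12) is at most $k\log(1/\omega)$.

On $\mathcal E$, let $y$ be the center of $[X_0]_r$. Apply (11) to the integer offset $\xi$ between $[X_T]_{\omega r}$ and $[\varphi_T(y)]_{\omega r}$. By (1) and (7) with $U=X_t-\varphi_t(y)$,
$$\log(2+|\xi|)\le C\Big(T+\int_0^T|X_t|^{-2\beta}dt+|\mathfrak m_T|\Big),$$
where $\mathfrak m$ is a martingale with $\mathbb E\mathfrak m_T^2\le CT$. Divided by $T$, the right side is uniformly integrable over $T\ge1$ and $r>0$. Indeed, its second term becomes an average of identically distributed integrable variables, and its third is bounded in $L^2$. So $\mathcal E$ contributes $o(T)$ to (12).

Hence, for every $\varepsilon>0$, we can fix $T$ so that
$$\mathsf h(\omega r)-\mathsf h(r)\le(k+\varepsilon)\log(1/\omega)$$
for all small $r$. Along $r=\omega^j$, this gives $\limsup\mathsf h(r)/\log(1/r)\le k+\varepsilon$. Now $\mathsf h(r)=-\mathbb E\log\mathcal M_0([X_0]_r)$, and $[X_0]_r\subset B(X_0,\sqrt N\,r)$. Fatou's lemma yields $D\le k+\varepsilon$. ∎

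## B.7 Recovering the Mean Field Fixed Point

*Proof of Theorem A.5.* Let $(X,Y)$ be stationary, with cosine $e$. Put $a=|X|^{-\beta}$ and $b=|Y|^{-\beta}$. By the Gamma law and (8), each of $Na^2$, $Nb^2$ and $Nab$ tends to $1/\beta$ in $L^1$.

The derivatives used in (3) show that $e$ has drift
$$ab\,\mathbb J_\alpha(e)(N-2+e^2)-\tfrac{N-1}2(a^2+b^2)e$$
and variance rate at most $2(a^2+b^2)$. Stationarity therefore gives $\mathbb E[(\mathbb J_\alpha(e)-e)f'(e)]\to0$ for every $f\in C^2[-1,1]$. Any limit law of $e$ is thus carried by the fixed points of $\mathbb J_\alpha$. These are $e^*$ and 1, by [1] and because $\mathbb J_\alpha\ge0$.

It remains to exclude mass at 1. Integrate (10) over $[0,t]$ and divide by $t$. The left side tends to 0 in probability, by stationarity. The martingale is $o(\int_0^tQ)+O(1)$. The ergodic theorem then gives
$$(N-3)\,\mathbb EQ=\mathbb E|X|^{-2\beta}+1/\beta\to1/\beta .$$
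By (9) and Fatou's lemma, $(1-\mathbb J_\alpha(e)^2)/(1-e^2)$ has mean at most 1 under any limit law. This function equals 1 at $e^*$ and extends continuously to $\kappa>1$ at 1. So the limit law is $\delta_{e^*}$. ∎
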